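# A short proof of the polyhedral characterization of Economic Lot-Sizing with Start-up costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel, Wagelmans and Wolsey proved that the $(l,R,S)$-inequalities, together with the elementary constraints of the model, describe the convex hull of the single-item uncapacitated lot-sizing problem with start-up costs. A short, self-contained proof of this theorem is given, for arbitrary nonnegative demands. The set-ups and start-ups of a fractional point are divided among identical machines, with priority for the machines that currently pay most for the item. The $(l,R,S)$-inequalities then show that the average cost of the resulting production plans is at most the cost of the fractional point.

**Key words:** Lot-Sizing, Start-up Costs, Convex Hull, Rounding.

**AMS Subject classification:** 90B30, 90C57.

## 1 Introduction

Single-item lot-sizing problems occur as substructures of many production planning models, and their convex hulls are a standard source of cutting planes. The basic case is the uncapacitated economic lot-sizing problem (ELS) of Wagner and Whitin [10]. Barany et al. [1] described its convex hull by means of the $(l,S)$-inequalities, and van Hoesel et al. [6] obtained another proof from a dual algorithm.

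This note concerns the problem with start-up costs (ELSS), in which an additional charge is paid whenever the machine is switched on. Wolsey [11] gave valid inequalities and reformulations for it. Van Hoesel, Wagelmans and Wolsey [7] enlarged his class to the $(l,R,S)$-inequalities and proved that these complete the linear description. Following Lovász [8], they find for each nontrivial objective function a constraint that is tight at all optimal solutions. This takes eight cases, several with subcases, according to the signs and zeros of the cost coefficients. We are not aware of a simpler proof in the literature.

We prove the same theorem with one greedy construction and one counting formula. The set-up and start-up variables of a fractional point are reproduced exactly, so their cost coefficients never enter the argument. No classification of objective functions and no exchange arguments are needed. The only outside facts used are that the convex hull of a compact set in $\mathbb R^m$ is compact, and that a point outside it can be strictly separated from it by a hyperplane.

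Several ingredients have precedents. Proving integrality by rounding without loss in expected cost is the method of Bertsimas et al. [4], who apply it to ELS. Representing fractional variables by sets of prescribed size is the method of Zuckerberg [12]. Bärmann and Schneider [2] use it, with a greedy construction, for ELS with split production variables. Rajan and Takriti [9] decompose fractional on/off schedules period by period. Writing a supply cost in terms of its level sets is familiar from location theory (Cornuéjols et al. [5]). What we add is the priority rule for start-ups and set-ups, and the observation that its exact analysis produces the $(l,R,S)$-inequalities in the original variables.

Section 2 states the model and verifies the inequalities. Section 3 proves that the description is complete. Section 4 notes two consequences of the proof.

## 2 Formulation of ELSS and validity of the $(l,R,S)$-inequalities

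There are $T$ periods, with real demands $d_1,\ldots,d_T\ge 0$. In period $t$, the variable $x_t$ is the amount produced, $y_t$ indicates a set-up, and $z_t$ indicates a start-up. We write $N_l=\{1,\ldots,l\}$ and

$$d_{s,t}=d_s+\ldots+d_t,\qquad z_{s,t}=z_s+\ldots+z_t,$$

where empty sums are zero. We also put $y_0=0$. The feasible set $X$ of ELSS is defined by

$$\sum_{t=1}^T x_t=d_{1,T} \tag{1}$$

$$\sum_{s=1}^t x_s\ge d_{1,t}\qquad(1\le t\le T-1) \tag{2}$$

$$y_t\le y_{t-1}+z_t\qquad(1\le t\le T) \tag{3}$$

$$x_t\le d_{t,T}\,y_t\qquad(1\le t\le T) \tag{4}$$

$$x_t\ge 0\qquad(1\le t\le T) \tag{5}$$

$$y_t,z_t\in\{0,1\}\qquad(1\le t\le T). \tag{6}$$

Replacing $d_{t,T}$ by $d_{1,T}$ in (4) gives the same set, because (1), (2) and (5) imply $x_t\le d_{t,T}$.

Let $1\le l\le T$ and $R\subseteq S\subseteq N_l$, where $R$ contains the first element of $S$ if $S\ne\emptyset$. For $t\in S$, let $p(t)$ be the largest element of $S\cup\{0\}$ that is smaller than $t$. The $(l,R,S)$-inequality is

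$$\sum_{t\in N_l\setminus S}x_t+\sum_{t\in R}d_{t,l}\,y_t+\sum_{t\in S\setminus R}d_{t,l}\,z_{p(t)+1,t}\ \ge\ d_{1,l}. \tag{7}$$

The proof of validity is essentially that of [7], and is included for completeness.

**Lemma 1** *Every point of $X$ satisfies (7).*

**Proof** All terms on the left are nonnegative. If no period of $S$ has a set-up, the first sum equals $x_1+\ldots+x_l\ge d_{1,l}$.

Otherwise, let $t$ be the first period of $S$ with $y_t=1$. Nothing is produced in $S$ before $t$, so the first sum is at least $d_{1,t-1}$. Since $y_{p(t)}=0$, adding (3) over the periods $p(t)+1,\ldots,t$ gives $z_{p(t)+1,t}\ge 1$. Hence the term of period $t$ is at least $d_{t,l}$, whether or not $t\in R$. $\square$

## 3 Linear description of ELSS

Let $P$ be the polytope defined by (1), (3), (5), the bounds $0\le y_t,z_t\le 1$ $(1\le t\le T)$, and all inequalities (7).

**Theorem 2** (van Hoesel, Wagelmans and Wolsey [7]) *For all nonnegative demands, $P=\operatorname{conv}(X)$.*

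**Proof** By Lemma 1, $\operatorname{conv}(X)\subseteq P$.

For the converse, note that rounding all $y_t$ and $z_t$ up to multiples of $1/n$ keeps a point in $P$. Indeed, the bounds are preserved, the coefficients in (7) are nonnegative, and (3) survives because $\lceil a+b\rceil\le\lceil a\rceil+\lceil b\rceil$. As $\operatorname{conv}(X)$ is compact, it therefore suffices to treat a point $(x,y,z)\in P$ for which $ny$ and $nz$ are integral for some positive integer $n$.

Given any $c\in\mathbb R^T$, we shall construct $n$ points of $X$ whose average has the form

$$(\bar x,y,z)\quad\text{with}\quad c\bar x\le cx.$$

Then no linear function is strictly smaller at $(x,y,z)$ than at every point of $\operatorname{conv}(X)$, and so $(x,y,z)\in\operatorname{conv}(X)$. By (1) we may add a constant to all $c_t$, and we assume $c\ge0$.

**Step 1: The priority rule.** Take $n$ machines, each of which has to meet the full demands $d_1,\ldots,d_T$ on its own. Starting from $Y_0=\emptyset$, we choose for $t=1,\ldots,T$ the set $Z_t$ of machines with a start-up and the set $Y_t$ of machines with a set-up. The *price* of machine $i$ after period $t$ is the lowest unit cost that has been available to it so far:

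$$\pi_t(i)=\min\{c_s \mid 1\le s\le t,\ i\in Y_s\}\qquad(\min\emptyset=\infty).$$

In period $t$, rank the machines by $\pi_{t-1}$, highest price first, breaking ties arbitrarily.

(a) Hand out $nz_t$ start-ups, at most one per machine, to the machines outside $Y_{t-1}$ in order of rank. If any are left over, give them to arbitrary machines of $Y_{t-1}$. This defines $Z_t$.

(b) Let $Y_t$ consist of the first $ny_t$ machines of $Y_{t-1}\cup Z_t$ in order of rank.

Rule (b) can be carried out, since $|Y_{t-1}\cup Z_t|=\min\{n,\ ny_{t-1}+nz_t\}\ge ny_t$ by (3) and $y_t\le1$.

Write $\mu(U)=|U|/n$ for a set $U$ of machines. If $U$ is an initial segment of the ranking of period $t$, then both rules serve $U$ first. Thus (a) gives $\mu(U\cap(Y_{t-1}\cup Z_t))=\min\{\mu(U),\ \mu(U\cap Y_{t-1})+z_t\}$, and (b) gives

$$\mu(U\cap Y_t)=\min\{\mu(U),\ y_t,\ \mu(U\cap Y_{t-1})+z_t\}. \tag{8}$$

**Step 2: Counting the machines with a high price.** Fix $\lambda\ge0$, and let

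$$S=\{t\in N_T\mid c_t\le\lambda\},\qquad U_t=\{i\mid\pi_t(i)>\lambda\}.$$

Then $U_0$ contains all machines, $U_t=U_{t-1}\setminus Y_t$ for $t\in S$, and $U_t=U_{t-1}$ for $t\notin S$. For $t\in S$, put

$$w_t=\min\{y_t,\ z_{p(t)+1,t}\}.$$

Take $t\in S$, and let $p=p(t)$ and $U=U_p=\ldots=U_{t-1}$. The set $U$ is disjoint from $Y_p$, and it is an initial segment of the ranking in each of the periods $p+1,\ldots,t$. It follows by induction on $s$ that

$$\mu(U\cap Y_s)=\min\{\mu(U),\ y_s,\ z_{p+1,s}\}\qquad(p\le s\le t).$$

For $s=p$ both sides are zero. For $s>p$, substituting the formula for $s-1$ in (8) gives the minimum of the three required terms and two more, $\mu(U)+z_s$ and $y_{s-1}+z_s$. These two are redundant, by $z_s\ge0$ and (3).

Taking $s=t$, we obtain $\mu(U_t)=\max\{0,\ \mu(U_{t-1})-w_t\}$. Since all $w_t\ge0$, this yields

$$\mu(U_j)=\max\Big\{0,\ 1-\sum_{t\in S\cap N_j}w_t\Big\}\qquad(1\le j\le T). \tag{9}$$

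**Step 3: Comparing the costs.** We claim that

$$\sum_{j=1}^T d_j\,\mu(U_j)\ \le\sum_{t:\,c_t>\lambda}x_t. \tag{10}$$

If $U_1=\emptyset$, the left-hand side is zero. Otherwise, let $l$ be the last period with $U_l\neq\emptyset$, and let $R=\{t\in S\cap N_l\mid w_t=y_t\}$. The first element of $S\cap N_l$, if there is one, lies in $R$, because (3) implies $y_t\le z_{1,t}$. By (9) and the $(l,R,S\cap N_l)$-inequality,

$$\sum_{j=1}^T d_j\,\mu(U_j)=\sum_{j=1}^l d_j\Big(1-\sum_{t\in S\cap N_j}w_t\Big)=d_{1,l}-\sum_{t\in S\cap N_l}d_{t,l}\,w_t\ \le\sum_{t\in N_l\setminus S}x_t .$$

As $x\ge0$, this proves (10).

For $\lambda=\max_t c_t$, the right-hand side of (10) is zero. Hence $\pi_j(i)$ is finite for every machine $i$ whenever $d_j>0$. Let machine $i$ produce each positive demand $d_j$ in a period $s\le j$ with $i\in Y_s$ and $c_s=\pi_j(i)$. Together with its set-ups and start-ups, this plan is a point of $X$: every demand is produced in time in a period with a set-up, and $Y_t\subseteq Y_{t-1}\cup Z_t$. Since $|Y_t|=ny_t$ and $|Z_t|=nz_t$, the average of these $n$ points has the form $(\bar x,y,z)$.

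Finally, the plans do not depend on $\lambda$, and machine $i$ belongs to $U_j=U_j(\lambda)$ exactly when $\lambda<\pi_j(i)$. Integrating (10) therefore gives

$$c\bar x=\sum_{j:\,d_j>0}d_j\,\frac1n\sum_{i=1}^n\pi_j(i)=\int_0^\infty\sum_{j=1}^T d_j\,\mu(U_j(\lambda))\,d\lambda\ \le\int_0^\infty\sum_{t:\,c_t>\lambda}x_t\,d\lambda=cx.\qquad\square$$

EXAMPLE: Let $T=4$, $d=(1,1,1,1)$, $c=(3,1,4,2)$, $y=(1,\frac12,\frac12,\frac12)$ and $z=(1,0,\frac12,0)$. With two machines $A$ and $B$, the rule runs as follows.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $Z_t$ | $A,B$ | none | $B$ | none |
| $Y_t$ | $A,B$ | $A$ | $B$ | $B$ |
| $\pi_t(A)$ | 3 | 1 | 1 | 1 |
| $\pi_t(B)$ | 3 | 3 | 3 | 2 |

In period 3 both machines are eligible for the set-up, and $B$ receives it because its price is higher. It produces nothing in that period, but staying on gives it access to the lower cost of period 4. The two production plans are $(1,3,0,0)$ and $(3,0,0,1)$.

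## 4 Concluding remarks

The proof shows which inequalities matter for a given objective function. For production costs $c$, it uses (7) only for sets of the form $\{t\in N_l\mid c_t\le\lambda\}$ with $\lambda\in\mathbb R$. If all other inequalities (7) are dropped from $P$, the linear program still has the same minimum as ELSS, whatever the set-up and start-up costs are.

The argument also contains a proof of the theorem of Barany et al. [1] for ELS. Take $z_t=1$ for all $t$. Then every machine is always eligible, $w_t=y_t$, and only the $(l,S)$-inequalities occur in Step 3. In this case (9) says that the set-ups in each set $\{t\in N_j\mid c_t\le\lambda\}$ are spread over as many machines as possible. This is a colouring property of the kind Berge established for balanced hypergraphs [3, Chapter 5], and it is what suggested the priority rule.
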